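# When Better Marks Lose the Title: Monotonicity in Multi-Dance Ballroom Finals

Claude

*Autonomous unpublished manuscript*

## Abstract

A ballroom final is scored in two steps. A *dance rule* turns the judges' rankings into one result per dance, and the couple with the smallest sum of places wins. Horn et al. showed that the Skating System picks the winner of a single dance monotonically. The two steps together are not monotonic, and we determine when a different dance rule can cure this.

We consider dance rules, defined on an infinite pool of couples, that satisfy the Pareto criterion, are independent of unanimous winners and losers, and decide contests between two couples by a fixed decisive simple game. For finals with at least five couples and at least four dances, some such rule makes the final monotonic if and only if the game is a dictatorship or an *apex game*, in which a chair is overruled only by a unanimous committee. In particular, no such rule agrees with majority voting on two couples when the number of judges is odd and at least five. With at most four couples, every decisive game is possible. Finally, for odd panels and any number of couples, we give an anonymous, neutral, Paretian, Condorcet-consistent dance rule whose final is monotonic when places are counted lexicographically instead of being added.

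## 1 Introduction

Many collective decisions are made in two steps: rankings are aggregated within each of several events, and the results of the events are then combined. Ballroom finals are a prominent case. Typically, six couples perform five dances in front of an odd number of judges, and each judge ranks the couples in each dance. The *Skating System* computes a result for each dance and adds up every couple's places. The smallest sum wins, and further rules apply only if sums are equal [7].

Horn et al. [5] formalized the choice of the winner of one dance as the voting system *Skating System Single* (SkS). They began an axiomatic study of whether its use is justified, and showed that SkS is monotonic and positively responsive. The title, however, is awarded for the whole final, and there better marks can do harm.

**Example 1.** Five judges assess three couples in five dances. In the first three dances, everyone ranks $11\succ12\succ13$. In each of the last two dances, the marks are those on the left below. Couple 11 wins with a total of 9.

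| Couple | Marks | Place | Total | Changed marks | Place | Total |
|---|---|---|---|---|---|---|
| 11 | 3 3 3 3 1 | 3 | **9** | 3 3 2 2 1 | 3 | 9 |
| 12 | 2 2 1 1 3 | 2 | 10 | 2 2 1 1 3 | 1 | **8** |
| 13 | 1 1 2 2 2 | 1 | 11 | 1 1 3 3 2 | 2 | 13 |

Now the third and fourth judge move couple 11 up by one position in these two dances, as shown on the right. Couple 12 takes the title.

One might blame the majority counts of the Skating System and hope that Borda's rule, a Condorcet method, or some new rule would do better. We show that this hope fails for a very broad class of rules. Call a dance rule *admissible* if it satisfies the Pareto criterion and if a couple ranked first by everyone, or last by everyone, does not affect the order of the others. Suppose that contests between two couples are decided by a decisive simple game, such as majority voting on an odd panel.

Our main result (Theorem 1) says exactly which games are compatible with a monotonic final of at least four dances. With at most four couples, all of them are. With five or more, only dictatorships and apex games are. Consequently, an odd panel of five or more judges has no admissible, majority-based way to make such a final monotonic. A panel of three judges has one, but only if the judges are treated unequally. The dance rule may produce ties among three or more couples, and it need not be anonymous or neutral. With nine or more dances, as in Ten Dance competitions, the impossibility holds however equal sums are resolved.

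We also show that, for odd panels, the impossibility disappears if the Pareto criterion is weakened or if the sum of places is replaced by a medal count (Section 6).

**Related Work.** Mora [7, 8] and Mora and Braden [9] examined paradoxes of the Skating System and proposed alternatives, and Truchon [16] compared rules used in figure skating. These works study particular procedures. We claim no novelty for the observation that the Skating System itself can behave paradoxically; our contribution is the characterization over all admissible rules.

Our result belongs to the tradition of Arrow [1] and of Muller and Satterthwaite [10], but it assumes neither independence of irrelevant alternatives nor strong monotonicity. Our independence axiom is due to Kondratev et al. [6], who used it to characterize geometric scoring rules. The last part of Lemma 2 is a form of Young's local independence [17]. The proof of the impossibility also uses clones [15] and the families of winning coalitions with empty intersection studied by Nakamura [11].

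The rules in our positive results are built from known ones. The chair rule of Section 4 is a meet in the lattice of linear orders of Guilbaud and Rosenstiehl [4]. For three judges, it is the local Kemenization of the chair's ballot in the sense of Dwork et al. [3]. Section 6 uses the top cycle [14] and the top cycle of the Pareto-optimal set, whose strategy-proofness was studied by Brandt and Lederer [2]. What we add is their behavior in a two-step final.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of judges. Couples are named by positive integers. A *profile* $V$ over a finite set of couples assigns to each judge a linear order of this set, called a *ballot*. We write $V-c$ for the profile with couple $c$ deleted. To *raise* $c$ is to move it up in some ballots while keeping the order of the other couples, and *lowering* is the reverse. A raise is a sequence of *swaps*, each of which moves $c$ past the couple directly above it in one ballot.

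A *result* is a weak order of the couples. We separate its classes by bars, as in $a\mid bc\mid d$. As in the Skating System, couples tied over the positions $i,\dots,j$ receive the *place* $(i+j)/2$. We identify a result $y$ with its vector of places $(y_c)$. The places of $k$ couples always sum to $k(k+1)/2$. If $0<y_b-y_a\le1$, then $a$ and $b$ are untied and consecutive.

A *dance rule* $f$ assigns a result to every profile over every finite set of couples. It is *anonymous* if permuting the judges does not affect the result, and *neutral* if it commutes with renaming the couples.

**Definition 1.** A dance rule $f$ is *admissible* if it has the following two properties.

- *Pareto criterion:* If every judge ranks $c$ above $d$, then $f(V)_c<f(V)_d$.
- *Independence of unanimous winners and losers:* If $c$ is first in all ballots or last in all ballots, then $f(V)$ orders the other couples as $f(V-c)$ does.

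A *decisive game* is a family $\mathcal W$ of subsets of $N$, the *winning coalitions*, that is closed under supersets and contains exactly one of $X$ and $N\setminus X$ for each $X\subseteq N$. Couple $c$ *beats* couple $d$, written $c\to d$, if the judges who rank $c$ above $d$ form a winning coalition. This relation is a tournament. A dance rule *extends* $\mathcal W$ if its result on two couples is $c\mid d$ whenever $c\to d$. Three kinds of decisive games matter here.

- For odd $n$, the *majority game* consists of the coalitions with more than $n/2$ members.
- A *dictatorship* is a game in which a single judge forms a winning coalition.
- An *apex game* has a *chair* $j$ and a *committee* $J\subseteq N\setminus\{j\}$ with $|J|\ge2$. Its minimal winning coalitions are $J$ and the pairs $\{j,i\}$ with $i\in J$.

The majority game is an apex game exactly when $n=3$.

**Example 2.** Let $\mathrm{score}^i(c)$ be the number of ballots that have $c$ in one of the first $i$ positions, and let $\mathrm{sum\_pos}^i(c)$ be the sum of these positions. Let $i_c$ be the least $i$ with $\mathrm{score}^i(c)>n/2$. The Skating System ranks the couples of a dance in increasing lexicographic order of
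$$\bigl(i_c,\ -\mathrm{score}^{i_c}(c),\ \mathrm{sum\_pos}^{i_c}(c),\ -\mathrm{score}^{i_c+1}(c),\ -\mathrm{score}^{i_c+2}(c),\ \dots\bigr).$$
Its first class consists of the SkS winners.

This rule is admissible. If everyone ranks $c$ above $d$, then $i_c<i_d$. A unanimous loser changes no other position, and a unanimous winner shifts all other positions by one, which preserves all comparisons. For odd $n$, the rule extends the majority game. Ranking by Borda scores or by Copeland scores has the same properties.

## 3 Finals with Several Dances

A *final* with $m$ couples and $D$ dances is a list of $D$ profiles over the same $m$ couples. Given a dance rule, the *total* of a couple is the sum of its $D$ places. The *winners* are the couples with the smallest total.

**Definition 2.** A dance rule is *$(m,D)$-monotonic* if, in every final with $m$ couples and $D$ dances, raising a winner in some dances keeps it a winner and creates no new winner. A *title reversal* is a final with a unique winner $c$, together with a raise of $c$ after which another couple has a strictly smaller total than $c$.

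This is a standard form of monotonicity for sets of winners (see [13]). A title reversal is a stronger failure, since no rule for breaking ties between totals can remove it. We can now state our main result.

**Theorem 1.** *Let $\mathcal W$ be a decisive game, $m\ge2$, and $D\ge4$. There is an admissible $(m,D)$-monotonic dance rule that extends $\mathcal W$ if and only if $m\le4$, or $\mathcal W$ is a dictatorship, or $\mathcal W$ is an apex game. In all other cases, if $D\ge9$, every admissible rule that extends $\mathcal W$ has a title reversal with $m$ couples and $D$ dances.*

**Corollary 1.** *Let $n\ge3$ be odd and $D\ge4$. An admissible $(m,D)$-monotonic rule that extends the majority game exists if and only if $m\le4$ or $n=3$. An anonymous one exists if and only if $m\le4$.*

For a neutral rule, the failure occurs on every set of $m$ couples. For other rules, it occurs on some set of $m$ couples. The proofs are completed in Section 5.

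We first reduce monotonicity to a property of a single dance. The *gain* of a couple is the amount by which its place decreases.

**Definition 3.** A dance rule is *safe for $m$ couples* if, whenever a couple $c$ is raised in a profile over $m$ couples, no couple gains more than $c$. That is, the results $y$ before and $y'$ after the raise satisfy $y'_c-y'_e\le y_c-y_e$ for all $e$.

It suffices to check safety for single swaps. An admissible rule that is safe for $m$ couples is also safe for fewer, because we can add unanimous losers.

**Lemma 1.**

(i) *A rule that is safe for $m$ couples is $(m,D)$-monotonic for all $D$.*

(ii) *Let $m\ge3$. An admissible rule that is not safe for $m$ couples is not $(m,D)$-monotonic for any $D\ge4$, and it has a title reversal with $m$ couples for every $D\ge9$.*

*Proof.* (i) Raising $c$ never increases the total of $c$ minus the total of another couple.

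(ii) Suppose that raising $c$ in $V$ increases $y_c-y_e$, where $y=f(V)$. The increase is at least $1/2$. By the Pareto criterion, a dance with identical ballots has that ballot as its result.

Form a *block* of four dances. Two are copies of $V$. The other two are unanimous and reverse $y$, breaking its ties in opposite ways. The block gives every couple the total $2(m+1)$. Raising $c$ in both copies of $V$ sets $c$ back by at least 1 relative to $e$. This settles $D=4$.

For every $t\ge1$, there are $t$ unanimous dances in which $c$ is the unique winner and leads $e$ by exactly 1. For $t=1$, take $c\succ e\succ\cdots$. For $t=2$, take $c\succ x\succ e\succ\cdots$ and $e\succ c\succ x\succ\cdots$. To increase $t$ by two, add $c\succ e\succ\cdots$ and $e\succ c\succ\cdots$.

Adding one block gives, for each $D\ge5$, a final in which $c$ stops being the unique winner when it is raised. Adding two blocks gives a title reversal for each $D\ge9$. ∎

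Safety also relates the result of a profile to the results obtained by deleting one couple.

**Lemma 2.** *Let $f$ be admissible and safe for $k$ couples. Let $V$ be a profile over $k$ couples, $y=f(V)$, and $z=f(V-c)$. For all $e\ne c$,*
$$(\mathrm T_c)\quad y_e-y_c\le z_e,\qquad\qquad(\mathrm B_c)\quad y_c-y_e\le k-z_e.$$
*If $c$ is alone first in $y$, then $y=c\mid z$. If $c$ is alone last in $y$, then $y=z\mid c$.*

*Proof.* Raising $c$ to the top of all ballots gives the result $c\mid z$, and lowering it to the bottom gives $z\mid c$. Safety yields $(\mathrm T_c)$ and $(\mathrm B_c)$.

If $y_c=1$, the two sides of $(\mathrm T_c)$ have the same sum over $e$, so equality holds for every $e$. The same argument applies to $(\mathrm B_c)$ if $y_c=k$. ∎

## 4 Monotonic Finals for Apex Games and for Four Couples

For a dictatorship, copying the dictator's ballot is an admissible and safe rule. For an apex game, we let the committee amend the chair's ballot.

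**Definition 4 (Chair rule).** Fix a chair $j$ and a committee $J$. There is a *link* from $x$ to $z$ if the chair and at least one member of $J$ rank $x$ above $z$. For a pair that the chair ranks $x\succ z$, the result puts $x$ above $z$ if a directed path of links leads from $x$ to $z$. Otherwise, it puts $z$ above $x$.

**Theorem 2.** *The chair rule always returns a linear order. It is neutral and admissible, extends the apex game, and is safe for every number of couples.*

*Proof.* **Linear order:** Let the chair rank $x\succ t\succ z$. Paths from $x$ to $t$ and from $t$ to $z$ give a path from $x$ to $z$.

Conversely, a path from $x$ to $z$ either visits $t$ or contains a link from $a$ to $b$ such that the chair ranks $a\succ t\succ b$. A committee member who ranks $a$ above $b$ also ranks $a$ above $t$ or $t$ above $b$. So there is a path from $x$ to $t$ or from $t$ to $z$. These two facts exclude both cyclic orientations of $\{x,t,z\}$.

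**Axioms:** A unanimous preference is a link, which gives the Pareto criterion. A unanimous winner or loser is never an inner vertex of a path, which gives independence. Neutrality and the behavior on two couples are immediate.

**Safety:** A swap of $c$ past $d$ can only delete the link from $d$ to $c$ and add the link from $c$ to $d$. Say that $e$ *overtakes* $x$ if $x$ is above $e$ in the old result and below it in the new one. We claim that in this case $c$ overtakes $x$ as well.

- Suppose that the chair ranks $x\succ e$ before and after the swap. There was a path from $x$ to $e$, and now there is none, so it used the link from $d$ to $c$. Thus $x$ was above $c$. The part of the path from $c$ to $e$ survives, so now $c$ is weakly above $e$, and hence above $x$.
- Suppose that the chair ranks $e\succ x$ before and after the swap. There is a new path from $e$ to $x$, and it uses the link from $c$ to $d$. Thus $c$ is now above $x$. The part from $e$ to $c$ existed before, so $c$ was weakly below $e$, and hence below $x$.
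- Otherwise, the chair made the swap and $\{e,x\}=\{c,d\}$. These couples are adjacent in the chair's ballot, so their order in the result is given by the apex game. Hence $e=c$.

The claim implies that nobody overtakes $c$, and that nobody overtakes more couples than $c$ does. So nobody gains more than $c$. ∎

With few couples, no chair is needed. The *Copeland rule* of a decisive game ranks the couples by their *score*, the number of couples they beat.

**Theorem 3.** *For every decisive game $\mathcal W$, its Copeland rule is neutral and admissible, extends $\mathcal W$, and is safe for up to four couples. For the majority game, it is anonymous.*

*Proof.* If everyone ranks $c$ above $d$, then $c$ beats $d$ and all couples beaten by $d$. This gives the Pareto criterion. The other properties, except for safety, are immediate.

A tournament on four couples has the scores $(3,2,1,0)$, $(3,1,1,1)$, $(2,2,2,0)$, or $(2,2,1,1)$. In the first three cases, each place equals 4 minus the score. In the last case, it differs from this value by $1/2$.

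A swap of $c$ past $d$ matters only if it transfers one point from $d$ to $c$. If at most one of the two tournaments has the scores $(2,2,1,1)$, then $c$ gains at least $1/2$ and every other couple gains at most $1/2$. If both have these scores, then $c$ and $d$ trade places and nothing else changes. ∎

## 5 Impossibility of Monotonic Finals with Five Couples

We now prove that apex games are the only nondictatorial possibility.

**Theorem 4.** *Let $f$ be an admissible dance rule that extends a decisive game $\mathcal W$ and is safe for five couples. Then $\mathcal W$ is a dictatorship or an apex game, and $f$ is not anonymous.*

The proof has three steps. First, $f$ breaks every three-cycle at one of its arcs. Even if $f$ declares a three-way tie, cloning the couples reveals such an arc. Second, the broken arc cannot change under a swap that preserves the cycle. Third, among the nondictatorial games, only apex games allow such a stable choice.

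### 5.1 Conventions

**Order invariance.** We may assume that couples are named by rational numbers and that $f$ commutes with order-preserving renamings. Only profiles over at most five couples will be used.

For neutral $f$, this is clear. In general, color each set of five positive integers by the restriction of $f$ to profiles over it, with the couples renamed $1,\dots,5$ in increasing order. There are finitely many colors, so Ramsey's theorem [12] gives an infinite set $H$ whose five-element subsets all have the same color. Adding large members of $H$ as unanimous losers shows that $f$ is order-invariant on smaller subsets of $H$ too. We evaluate a profile over rationals by mapping its couples into $H$ in an order-preserving way. All hypotheses of Theorem 4 carry over, and so does anonymity if $f$ has it.

**Cloning.** The profile $V^x$ replaces $x$ by two couples $x_1<x_2$ whose names compare with all other names as $x$ does. In every ballot, they take the position of $x$, with $x_1$ directly above $x_2$. Deleting either clone leaves a copy of $V$, which we identify with $V$.

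**Duality.** The *dual* of $f$ negates all names and reverses all ballots, applies $f$, and then reverses the result and restores the names. It satisfies the same hypotheses, and this operation commutes with cloning. Hence each statement below also holds with top and bottom exchanged.

### 5.2 Profiles with at Most Four Couples

A *chain* is a sequence of couples that all judges rank in the given order.

**Lemma 3.**

(i) *If $V$ consists of a chain $(z_1,\dots,z_k)$ and a couple $x$ with $z_k\to x$, then $f(V)=z_1\mid\dots\mid z_k\mid x$. Dually, if $x\to z_1$, then $f(V)=x\mid z_1\mid\dots\mid z_k$.*

(ii) *If $V$ consists of two chains $(a,b)$ and $(c,d)$ with $b\to c$, then $f(V)=a\mid b\mid c\mid d$.*

*Proof.* (i) We use induction on $k$. The case $k=1$ holds because $f$ extends $\mathcal W$. For $k\ge2$, the Pareto criterion implies that $z_1$ is alone first or $z_k$ is alone last. In the latter case, Lemma 2 and the induction hypothesis for $V-z_k$ show that $z_1$ is alone first as well. Now apply Lemma 2 and the induction hypothesis to $V-z_1$.

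(ii) Let $y=f(V)$. By (i), deleting $a$, $d$, or $c$ gives $b\mid c\mid d$, $a\mid b\mid c$, or $a\mid b\mid d$, respectively. Thus $(\mathrm T_a)$ gives $y_b-y_a\le1$, and $(\mathrm B_d)$ gives $y_d-y_c\le1$. By the Pareto criterion, $y$ is $a\mid b\mid c\mid d$ or $c\mid d\mid a\mid b$. The latter violates $(\mathrm T_c)$, which gives $y_a-y_c\le1$. ∎

A *cycle* is a profile over three couples with $p\to q\to s\to p$. A *quadruple* on $(p,q,r,s)$ is a profile over four couples in which $(q,r)$ is a chain and $p\to q$, $r\to s$, and $s\to p$. Then also $p\to r$ and $q\to s$, so deleting $q$ or $r$ leaves a cycle.

**Lemma 4.**

(i) *The result of a cycle $p\to q\to s\to p$ is the three-way tie or one of $p\mid q\mid s$, $\ q\mid s\mid p$, and $s\mid p\mid q$.*

(ii) *The result of a quadruple on $(p,q,r,s)$ is one of the seven in Table 1.*

| Type | Result | Places of $(p,q,r,s)$ |
|---|---|---|
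| 1 | $q\mid r\mid s\mid p$ | $(4,1,2,3)$ |
| 1 | $q\mid prs$ | $(3,1,3,3)$ |
| 2 | $p\mid q\mid r\mid s$ | $(1,2,3,4)$ |
| 2 | $pq\mid rs$ | $(1.5,1.5,3.5,3.5)$ |
| 3 | $s\mid p\mid q\mid r$ | $(2,3,4,1)$ |
| 3 | $pqs\mid r$ | $(2,2,4,2)$ |
| exceptional | $q\mid s\mid p\mid r$ | $(3,1,4,2)$ |

*Table 1: Possible results of a quadruple. Duality exchanges types 1 and 3.*

*Proof.* Let $y$ be the result in question.

(i) For each arc $x\to z$, couple $z$ beats the third couple, so $(\mathrm T_x)$ gives $y_z-y_x\le1$. A result with exactly two classes has an arc with difference $3/2$. Each of the other three linear orders has an arc with difference 2.

(ii) By Lemma 3, deleting $p$ gives $q\mid r\mid s$, and deleting $s$ gives $p\mid q\mid r$. Thus $(\mathrm T_p)$, $(\mathrm B_s)$, and $(\mathrm T_s)$ give
$$y_r-y_p\le2,\qquad y_s-y_q\le2,\qquad y_p-y_s\le1.$$
If $q$ is alone first, Lemma 2 and (i) leave four results, and the second inequality excludes $q\mid p\mid r\mid s$. If $r$ is alone last, they again leave four, and the first inequality excludes $p\mid q\mid s\mid r$. The remaining ones appear in Table 1.

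Otherwise, since $y_q<y_r$, one of $p,s$ is weakly above $q$ and the other is weakly below $r$. The third inequality forces $y_p\le y_q<y_r\le y_s$. The first two inequalities exclude $p\mid q\mid rs$ and $pq\mid r\mid s$, which leaves type 2. ∎

Let $\pi$ be a cycle and $x$ one of its couples. Then $\pi^x$ is a quadruple whose chain consists of the two clones. Its result is not exceptional, since Lemma 2 would otherwise give different results for the two copies of $\pi$. We define
$$\kappa_\pi(x)=\text{the type of } f(\pi^x)\in\{1,2,3\}.$$

### 5.3 Every Cycle Has a Broken Arc

**Lemma 5.** *Let $K$ be a quadruple on $(p,q,r,s)$, let $a,b$ be the upper and lower clone in $K^p$, and let $y=f(K^p)$. Put $\alpha=\kappa_{K-r}(p)$ and $\beta=\kappa_{K-q}(p)$.*

(i) *If $a$ is alone first in $y$ and $r$ is not alone last, then $f(K)$ has type 2, $\alpha\ne3$, and $\beta\ne2$.*

(ii) *If $a$ is not alone first in $y$ and $r$ is not alone last, then $\alpha=3$ or $\beta=3$.*

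*Proof.* Let $u$, $v$, and $w$ be the place vectors, indexed from 1 to 4 as in Table 1, of the following quadruples:

- $u$ for $K$, on $(p,q,r,s)$;
- $v$ for $K^p-r$, on $(s,a,b,q)$, which has type $\alpha$;
- $w$ for $K^p-q$, on $(s,a,b,r)$, which has type $\beta$.

By Lemma 3(ii), $f(K^p-s)=a\mid b\mid q\mid r$. Lemma 2 gives
$$
\begin{aligned}
&(1)\quad y_b-y_a\le\min\{u_1,5-u_1\}\le5/2 &&\text{by }(\mathrm T_a),(\mathrm B_b),\\
&(2)\quad y_s-y_q\le w_1 &&\text{by }(\mathrm T_q),\\
&(3)\quad y_r-y_b\le5-v_3,\quad y_r-y_q\le5-v_4 &&\text{by }(\mathrm B_r),\\
&(4)\quad y_b-y_s\le2,\quad y_s-y_q\le2 &&\text{by }(\mathrm T_s),(\mathrm B_s).
\end{aligned}
$$

(i) Here $y=a\mid f(K)$, with $b$ in the role of $p$. Since $r$ is not alone last, $u$ has type 1 or 2. By (1), $u_1=y_b-y_a\le5/2$, so $u$ has type 2. Therefore $y_s-y_q=y_r-y_b=2$. Now (2) gives $w_1\ge2$, so $\beta\ne2$. Also, (3) gives $v_3\le3$, so $\alpha\ne3$.

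(ii) By the Pareto criterion and the hypothesis, the first class of $y$ contains $q$ or $s$, and the last class contains $b$ or $s$. These classes are distinct, so their places differ by at least $5/2$. By (4), $s$ belongs to neither of them, and hence $q$ is in the first class.

Suppose that $\alpha,\beta\in\{1,2\}$. Then $v_4,w_4\ge3$, and (3) gives $y_r-y_q\le2$. If $q$ were alone first, Lemma 2 would give $y_r-y_q=w_4\ge3$. So the first class is $\{a,q\}$. Together with (4), this yields $y_r,y_s\le7/2$. Hence $y=aq\mid rs\mid b$, which contradicts (1). ∎

**Lemma 6.** *For every arc $p\to x$ of a cycle $\pi$, we have $\kappa_\pi(x)\equiv\kappa_\pi(p)+1\pmod3$.*

*Proof.* Apply Lemma 5 to $K=\pi^x$. Then $\alpha=\beta=\kappa_\pi(p)$, and $f(K)$ has type $\kappa_\pi(x)$. Duality exchanges the roles of $p$ and $x$. There are four cases for the pair $(\kappa_\pi(p),\kappa_\pi(x))$.

- If $a$ is alone first and $r$ is alone last, the pair is $(1,3)$ by Lemma 2.
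- If only the first of these conditions holds, it is $(1,2)$ by Lemma 5(i).
- If only the second holds, it is $(2,3)$ by duality.
- If neither holds, it is $(3,1)$ by Lemma 5(ii) and its dual.

Thus the three couples have different values. The couple with value 2 has a predecessor with value 1 and a successor with value 3. ∎

We may therefore think of the arc from value 3 to value 1 as *broken*. The next lemma compares the two cycles contained in a quadruple.

**Lemma 7.** *For every quadruple $K$ on $(p,q,r,s)$, the pair $(\kappa_{K-r}(q),\kappa_{K-q}(r))$ is neither $(2,3)$ nor $(1,2)$.*

*Proof.* The two cases are dual, so suppose that the pair is $(2,3)$. By Lemma 6, the values in Lemma 5 are $\alpha=1$ and $\beta=2$. Both parts of Lemma 5 are then ruled out, so $r$ is alone last in $f(K^p)$. Since $\alpha=1$, Lemma 2 shows that $a$ is alone first. Deleting $a$, we find that $r$ is alone last in $f(K)$. By Table 1,
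$$f(K)_s\le2.$$

Now let $y=f(K^q)$, where $K^q$ contains the chain $(q_1,q_2,r)$. Lemma 3(i), together with $(\mathrm T_p)$ and $(\mathrm T_s)$, gives
$$y_r-y_p\le3,\qquad y_p-y_s\le1.$$
The result of $K^q-r$ has type 2. If $r$ were alone last in $y$, we would therefore have $y_r-y_p\ge5-3/2>3$. So $r$ is not alone last. It follows that $q_1$ is not alone first, since $q_1\mid f(K)$ has $r$ alone last.

Thus one of $p,s$ is weakly above $q_1$ and the other is weakly below $r$. Since $y_p-y_s\le1$, we get $y_p\le y_{q_1}<y_{q_2}<y_r\le y_s$. Hence $y_s-y_{q_1}\ge9/2-2>2$. But $(\mathrm T_{q_1})$ gives $y_s-y_{q_1}\le f(K)_s\le2$, a contradiction. ∎

**Lemma 8.** *If two cycles $\pi$ and $\pi'$ with the same arcs differ by one swap, then $\kappa_\pi=\kappa_{\pi'}$.*

*Proof.* We first show that, if $\pi'$ arises from $\pi$ by lowering $x$, then
$$\kappa_{\pi'}(x)\not\equiv\kappa_\pi(x)+1\pmod3.\tag{5}$$
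Let $q,r$ be the upper and lower clone in $\pi^x$. Lower $r$ in the way that $x$ was lowered. This gives a quadruple $K$ with $K-r=\pi$ and $K-q=\pi'$. Lemma 7 excludes the values $(1,2)$ and $(2,3)$ for $(\kappa_\pi(x),\kappa_{\pi'}(x))$.

Suppose that the values are $(3,1)$. Then $r$ is alone last in $f(\pi^x)$. By safety, it is also alone last in $f(K)$, so Lemma 2 gives $f(K)=f(\pi)\mid r=f(\pi^x)$. On the other hand, $K$ arises from $(\pi')^x$ by raising $q$, so $q$ is alone first in $f(K)$. This makes $f(\pi^x)$ exceptional, which is impossible. So (5) holds.

Now let the swap move $c$ past $d$. By Lemma 6, $\kappa_{\pi'}\equiv\kappa_\pi+\rho\pmod3$ for a constant $\rho$. Going from $\pi$ to $\pi'$ lowers $d$, so $\rho\not\equiv1$. Going back lowers $c$, so $\rho\not\equiv-1$. Hence $\rho\equiv0$. ∎

### 5.4 From Broken Arcs to Apex Games

A *triple* is a sequence $(X,Y,Z)$ of winning coalitions with $X\cap Y\cap Z=\emptyset$. Two triples are *adjacent* if they differ in one coordinate.

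**Lemma 9.** *There is a function $\varphi$ from triples to $\{0,1\}$ that takes the same value on adjacent triples and satisfies*
$$\varphi(X,Y,Z)+\varphi(Y,Z,X)+\varphi(Z,X,Y)=1.\tag{6}$$
*If $f$ is anonymous, then $\varphi$ is invariant under permutations of the judges.*

*Proof.* A profile *realizes* $(X,Y,Z)$ on $(s,p,q)$ if all judges in $X$ rank $s\succ p$, all in $Y$ rank $p\succ q$, and all in $Z$ rank $q\succ s$. Such a profile is a cycle. Each judge is subject to at most two of the constraints, so each judge's permitted ballots form a nonempty set that is connected by swaps.

By Lemma 8, all realizing profiles have the same $\kappa$. Put $\varphi_{s,p,q}(X,Y,Z)=1$ if $\kappa(q)=2$, and $0$ otherwise. Adjacent triples get the same value, because any profile that realizes their coordinatewise union realizes both. Lemma 6 gives
$$\varphi_{s,p,q}(X,Y,Z)+\varphi_{p,q,s}(Y,Z,X)+\varphi_{q,s,p}(Z,X,Y)=1.\tag{7}$$

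It remains to show that the names do not matter. Suppose that $\kappa_\pi(q)=2$ for a realizing profile $\pi$. Let $\pi'$ be obtained by replacing $q$ with any new name $r$. Inserting $r$ directly below $q$ in all ballots of $\pi$ gives a quadruple, so $\kappa_{\pi'}(r)\ne3$ by Lemma 7. Inserting $r$ directly above $q$ likewise gives $\kappa_{\pi'}(r)\ne1$. Hence $\kappa_{\pi'}(r)=2$.

So $\varphi_{s,p,q}$ does not depend on $q$. By order invariance, it depends on the names only through whether $s<p$. Compare (7) for names with $s<p<q$ and for names with $p<s<q$. The second terms agree, and so do the third terms. Therefore the first terms agree as well, and $\varphi$ does not depend on the names. The statement on anonymity follows from the definition. ∎

*Proof of Theorem 4.* A dictatorship is not extended by any anonymous rule, so assume that no single judge forms a winning coalition. Then triples exist: for a minimal winning coalition $Y$ and $i\in Y$, take $Y$, $N\setminus\{i\}$, and $(N\setminus Y)\cup\{i\}$.

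Let $\Gamma$ be a connected component of the adjacency graph on triples. Permutations of the three coordinates permute the components. By (6), the stabilizer of $\Gamma$ contains no cyclic shift of order three. It thus has order at most two and fixes a coordinate. After replacing $\Gamma$ by a permuted copy, we may assume that it fixes the first coordinate.

**Claim:** *If $(X,Y,Z)\in\Gamma$ and $Y,Z$ are minimal winning, then $|Y\setminus Z|=|Z\setminus Y|=1$.*

The set $I=Y\cap Z$ is disjoint from $X$, so it is not winning. Thus both differences are nonempty. Suppose that $|Z\setminus Y|\ge2$, and pick $k\in Z\setminus Y$. Both $I\cup\{k\}$ and $Z\setminus\{k\}$ are proper subsets of $Z$, so their complements
$$X'=N\setminus(I\cup\{k\}),\qquad E=(N\setminus Z)\cup\{k\}$$
are winning. Now
$$(X,Y,Z),\quad(X',Y,Z),\quad(E,Y,Z),\quad(E,X',Z),\quad(Y,X',Z)$$
is a walk of triples. Its second and last members differ by exchanging the first two coordinates, which contradicts the choice of $\Gamma$. The case $|Y\setminus Z|\ge2$ is symmetric. This proves the claim.

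By shrinking coalitions, we find a triple in $\Gamma$ with minimal $Y$ and $Z$. Write $Y=I\cup\{i\}$ and $Z=I\cup\{k\}$. Then $(N\setminus I,Y,Z)\in\Gamma$. For every minimal winning coalition $Y'$ that avoids $k$, we also have $(N\setminus I,Y',Z)\in\Gamma$. By the claim, $Y'$ consists of $I$ and one further judge.

Any two winning coalitions meet, so there is a judge $j\in I$. The set $N\setminus\{j,k\}$ contains no minimal winning coalition, so $\{j,k\}$ is winning. Since $Z$ is minimal, $I=\{j\}$. Thus every minimal winning coalition that avoids $k$ is a pair containing $j$.

Let $J$ be the set of judges $\ell\neq j$ for which $\{j,\ell\}$ is winning. It contains $i$ and $k$. For $\ell\in J\setminus\{i\}$, the triple $(N\setminus\{j\},\{j,i\},\{j,\ell\})$ lies in $\Gamma$, so the preceding argument applies to $\ell$ in place of $k$. By symmetry between the last two coordinates, it also applies to $i$.

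Hence every minimal winning coalition contains $J$ or is a pair $\{j,\ell\}$ with $\ell\in J$. All of them meet $J$, so $N\setminus J$ is not winning, and $J$ is. Therefore $\mathcal W$ is the apex game with chair $j$ and committee $J$.

Finally, suppose that $f$ is anonymous. Then this game is invariant under all permutations of the judges, so it is the majority game with $n=3$. The cyclic shifts of $(\{1,2\},\{2,3\},\{3,1\})$ arise from one another by permuting the judges. They therefore have the same value of $\varphi$, which contradicts (6). ∎

*Proof of Theorem 1 and Corollary 1.* The positive cases follow from Section 4 and Lemma 1(i). In the negative cases, $m\ge5$, and Theorem 4 shows that the rule is not safe for five couples. It is then not safe for $m$ couples, and Lemma 1(ii) applies. ∎

On an even panel, an anonymous and neutral rule must sometimes tie two couples, so it extends no decisive game. This case has a short separate proof.

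**Theorem 5.** *For even $n$, no anonymous, neutral, admissible dance rule is $(m,D)$-monotonic with $m\ge4$ and $D\ge4$.*

*Proof.* By Lemma 1(ii), such a rule would be safe for four couples. Let half of the judges vote $a\succ b\succ b'$ and the others $b\succ b'\succ a$. By the Pareto criterion, $b$ is alone first or $b'$ is alone last. Deleting that couple leaves a pair that is tied by symmetry. By Lemma 2, the place $t$ of $a$ is therefore $3/2$ or $5/2$.

Now let the two halves vote $a\succ a'\succ b\succ b'$ and $b\succ b'\succ a\succ a'$. Symmetry and the Pareto criterion force the result $ab\mid a'b'$. Then $(\mathrm T_a)$ gives $2\le t$, and $(\mathrm B_{a'})$ gives $2\le4-t$. So $t=2$, a contradiction. ∎

## 6 Two Ways to Restore Monotonicity

In this section, $n\ge3$ is odd and $\to$ is the majority relation. The strongly connected components of a tournament are linearly ordered. The first one is the *top cycle*. It is the smallest nonempty set whose members beat all nonmembers.

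The first remedy weakens the Pareto criterion. The *Smith ranking* uses the components as its classes. It is anonymous, neutral, and independent of unanimous winners and losers, and it extends the majority game. It never reverses a unanimous preference, but it may turn one into a tie.

**Theorem 6.** *For odd $n$, the Smith ranking is $(m,D)$-monotonic for all $m$ and $D$.*

*Proof.* We show safety. A swap of $c$ past $d$ matters only if it reverses the arc $d\to c$.

Suppose first that $d$ and $c$ lie in different components. If these are consecutive singletons, the two couples trade places. Otherwise, $d$ still reaches $c$ through a third couple, and all components from that of $d$ to that of $c$ merge. In both cases, $c$ has the largest gain and $d$ has the smallest.

If $d$ and $c$ lie in the same component, then either nothing changes or the swap separates them. The latter is the reverse of the first case, with the names exchanged. So again $c$ has the largest gain. ∎

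The second remedy keeps admissibility and changes the second step. A couple tied over the positions $i,\dots,j$ of a dance receives the *medal vector* with entry $1/(j-i+1)$ in these coordinates and 0 elsewhere. In a *medal final*, the couples with the lexicographically largest sum of medal vectors win. Monotonicity is defined as before.

A couple *dominates* another if every judge ranks it higher. The rule $g$ forms its classes from top to bottom. If $R$ is the set of couples not yet placed, let $P$ be the set of those that are undominated within $R$. The next class is the top cycle of $P$.

**Theorem 7.** *For odd $n\ge3$, the rule $g$ is anonymous, neutral, and admissible, and it places a Condorcet winner alone first. Its medal final is monotonic for all numbers of couples and dances.*

*Proof.* The first sentence is immediate from the definition. For monotonicity, it suffices to show that a swap of $c$ past $d$ gives $c$ a lexicographically largest change of medal vector.

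Suppose that the result changes, and consider the first round in which the old class $A$ and the new class $B$ differ. Let $R$ be the common set of remaining couples, and let $P$ be its undominated set before the swap. Note that $c,d\in R$.

If $x\in P$ beats $z\in R$ before the swap, then $x$ is weakly above $z$ in the old result. Indeed, $x$ remains undominated, so it is placed no later than $z$. We use this to prove:

$(*)$ *We have $c\in B$. If $B\not\subseteq A$, then $c\notin A$ and every member of $B\setminus A$ was weakly above $c$ in the old result.*

Since $n\ge3$, the swap has exactly one of the following three effects.

**The arc $d\to c$ within $P$ is reversed.** Then $d\in A$, as otherwise the top cycle would not change. If also $c\in A$, then $B\subsetneq A$. Since $A$ was strongly connected, the reversed arc now leaves $B$, so $c\in B$.

Suppose that $c\notin A$. After the swap, $d$ still reaches every member of $P$ except possibly $c$. If it does not reach $c$, then $B=\{c\}$. Otherwise, $B\supseteq A\cup\{c\}$, and each member of $B\setminus A$ reaches $A$ through the new arc. It therefore had a path to $c$ within $P$, and it was weakly above $c$.

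**Couple $c$ enters $P$.** Then $c\in B\setminus A$, as otherwise the top cycle would not change. Each member of $B$ has a path to $c$ whose other vertices lie in $P$. So it was weakly above $c$.

**Couple $d$ leaves $P$, being now dominated by $c$.** Then $d\in A$. Moreover, $c\in P$, since a couple dominating $c$ would already have dominated $d$. As $c$ beats $d$, we get $c\in A$, and hence $B\subseteq A\setminus\{d\}$. Because $A$ is strongly connected, some arc enters $B$, and it must be an arc $d\to x$. Then also $c\to x$, so $c\in B$.

This proves $(*)$. Let $k$ be the first position filled in this round. No medal vector changes before coordinate $k$.

If $B\subsetneq A$, all members of $B$ have the same change of vector, and only they increase in coordinate $k$. Otherwise, the members of $B\setminus A$ increase by $1/|B|$ in coordinate $k$, which is strictly more than for any other couple. They share the same new vector, and by $(*)$, $c$ had a lexicographically smallest old vector among them. In both cases, the change of $c$ is largest. ∎

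## 7 Conclusion and Future Work

We have characterized the decisive games that an admissible dance rule can extend if a sum-of-places final with at least four dances is to be monotonic. Table 2 summarizes the consequences for majority voting. For a standard final with five or more judges, some failure of monotonicity remains under every admissible majority-based replacement for the Skating System's dance rule. A medal count, combined with a suitable dance rule, avoids it.

| Requirements | $m\le4$ | $m\ge5$, $n=3$ | $m\ge5$, $n\ge5$ |
|---|---|---|---|
| Admissible, sum of places | ✓ [Thm. 3] | ✓ [Thm. 2] | ✗ [Thm. 4] |
| Admissible and anonymous, sum of places | ✓ [Thm. 3] | ✗ [Thm. 4] | ✗ [Thm. 4] |
| As above, but unanimous preferences may be tied | ✓ [Thm. 6] | ✓ [Thm. 6] | ✓ [Thm. 6] |
| Admissible and anonymous, medal final | ✓ [Thm. 7] | ✓ [Thm. 7] | ✓ [Thm. 7] |

*Table 2: Existence of a dance rule that extends the majority game and has a monotonic final, for odd $n\ge3$ and $D\ge4$.*

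Several questions remain open. We do not know whether the impossibility for majority voting persists without independence of unanimous winners and losers. Beyond Theorem 5, we have not treated rules that may tie in a contest between two couples. For four to eight dances, our counterexamples may involve equal totals, and it would be interesting to find the least number of dances that forces a title reversal. Finally, Theorems 1 and 7 treat two ways of combining the dances, which raises the question of exactly which point systems allow a monotonic final without a chair.
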